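# DP-Emulate: The Price of Differential Privacy in Adaptive Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many more participants an adaptive experiment needs when its actions, its length and its conclusion must all be differentially private. We allow any finite class $\mathcal M$ of models, with arbitrary outcomes. This covers structured bandits, contextual bandits and episodic reinforcement learning. We show that every algorithm using $T$ participants can be emulated to constant accuracy, under pure $\varepsilon$-differential privacy, with $O(T\log|\mathcal M|\log\log|\mathcal M|/\varepsilon)$ participants. We also construct a yes/no problem that needs $\Omega(T\log|\mathcal M|/\varepsilon)$ participants, even under approximate privacy. This determines the worst-case price of privacy up to the factor $\log\log|\mathcal M|$. It also separates adaptive designs from fixed ones, for which yes/no problems cost only a factor $O(1/\varepsilon)$. The upper bound rests on a mechanism, `BestScale`, that privately releases information about the model at a rate governed by the Hellinger distance. The same mechanism shows that the usual, non-private Decision-Estimation Coefficient bounds private regret.

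## 1 Introduction

An adaptive experiment chooses each action in the light of earlier outcomes. Dose-finding trials, bandit algorithms and reinforcement learning all work this way, and adaptivity can reduce the sample size exponentially. It also creates a privacy risk, because the actions are visible. If a trial lowers the dose after a toxic reaction, the dose given to one patient discloses what happened to the previous one.

Differential privacy (DP) (Dwork et al., 2006) must therefore cover the whole sequence of actions, which rules out the usual generic tools. With a fixed design, one can run a test on $O(1/\varepsilon)$ disjoint groups and publish a noisy vote (Nissim et al., 2007; Cai et al., 2017). One can also select a model from a class $\mathcal M$ at a cost proportional to $\log|\mathcal M|/\varepsilon$ (Kasiviswanathan et al., 2011; Bun et al., 2019). Both methods add their noise after the data are collected, when an adaptive algorithm has already leaked. This leads to our question.

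> If an interactive problem over a model class $\mathcal M$ can be solved with $T$ participants, how many are needed to solve it privately?

**Related Work.** Private interactive learning has mostly been studied one problem at a time. There are algorithms for multi-armed bandits (Sajed and Sheffet, 2019), best-arm identification (Azize et al., 2023), contextual bandits (Shariff and Sheffet, 2018; Attias et al., 2026) and tabular reinforcement learning (Vietri et al., 2020). Asi et al. (2025) convert adversarial bandit algorithms into private ones by feeding them noisy batched losses. These methods use the particular form of the feedback.

Foster et al. (2021) develop a non-private theory for general model classes, based on the Decision-Estimation Coefficient (DEC). The work closest to ours is Chen and Rakhlin (2025). They extend this theory to *local* privacy through a modified DEC, and they relate learnability under joint DP to a fractional covering number. These results do not bound the private sample size by a polynomial in $T$ and $\log|\mathcal M|$. Indeed, local privacy can be exponentially more expensive, already for learning parities (Kasiviswanathan et al., 2011). To our knowledge, no such polynomial bound was known for general model classes under central DP.

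**Contributions.** Write $d=\max(1,\log|\mathcal M|)$.

1. We introduce the private mechanism `BestScale`. If the candidate models are at average squared Hellinger distance of order $\kappa$, it releases $\Omega(\varepsilon\kappa/\log(2d/\kappa))$ nats about the true model per sample (Theorem 1).
2. We use it to build `DP-Emulate`, which reproduces the law of any $T$-round algorithm with $O(Td\log(2d)/\varepsilon)$ participants (Theorem 4). A variant preserves instance-dependent sample sizes (Corollary 2).
3. We show that the DEC regret bound holds under pure DP, with $d$ replaced by $O(d\log N/\varepsilon)$ at horizon $N$ (Theorem 5).
4. We prove that the emulation and regret bounds are optimal up to their logarithmic factors. In particular, a yes/no problem can require $\Omega(Td/\varepsilon)$ participants (Theorem 6).

Our results concern sample sizes. We make no claim of computational efficiency.

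## 2 Preliminaries: Adaptive Experiments, Differential Privacy, and Divergences

**Adaptive experiments.** Let $\mathcal A$ be a countable set of actions and $\mathcal Y$ a standard Borel space of outcomes. A *model* $M$ assigns a distribution $M(a)$ on $\mathcal Y$ to each action $a$. The true model belongs to a known finite class $\mathcal M$.

Participant $i$ has a *record* $x_i:\mathcal A\to\mathcal Y$ of potential outcomes. A *learner* chooses an action $A_i$ from the earlier outcomes and its own randomness, and observes $Y_i=x_i(A_i)$. After $\tau$ participants it stops and gives an output. It has *budget* $N$ if $\tau\le N$ always. Under model $M$, the records are i.i.d. with $x_i(a)\sim M(a)$, and we write $\mathbb P_M$ and $\mathbb E_M$. A *problem* specifies the correct outputs for each model.

**Definition 1 (Private Learner).** The *view* of a learner is $V=(\tau,A_1,\dots,A_\tau,\text{output})$. The learner is $(\varepsilon,\delta)$-DP if, for all record sequences $x,x'$ that differ in one record and all events $E$,
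$$\Pr[V(x)\in E]\le e^{\varepsilon}\Pr[V(x')\in E]+\delta .$$
It is $\varepsilon$-DP if $\delta=0$. Throughout, $0<\varepsilon\le1$.

In contextual bandits and episodic reinforcement learning, an action is a policy and an outcome is one user's whole interaction with it. Definition 1 then allows every deployed policy to be published.

**The algorithm to be emulated.** We denote by $\mathsf{Alg}$ an arbitrary non-private learner that uses $T$ participants. Its *transcript* consists of its random seed, its actions and its outcomes, and so determines its output. We write $P_M$ for the law of the transcript under $M$.

**Divergences.** For distributions with densities $p$ and $q$, let
$$h^2(P,Q)=1-\int\sqrt{pq},\qquad \Delta(P,Q)=\frac12\int\frac{(p-q)^2}{p+q}.$$
These are the squared Hellinger distance and the Le Cam divergence. Both lie in $[0,1]$, and $h^2\le\Delta\le2h^2$. The function $h^2$ is convex in each argument.

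Let $u=(p-q)/(p+q)$, with $0/0=0$. Since $\int(p+q)u=0$ and $\int(p-q)u=2\Delta(P,Q)$,
$$\int pu=\Delta(P,Q),\qquad \int qu=-\Delta(P,Q),\qquad\int(p+q)u^2=2\Delta(P,Q). \tag{1}$$

The quantity $\sqrt2\,h$ is the $L^2$ distance between the square roots of the densities. This has two standard consequences. For every event $E$,
$$Q(E)\le 2P(E)+4h^2(P,Q). \tag{2}$$
For any family $(Q_M)$, i.i.d. indices $\theta,\theta'$ and distribution $R$,
$$\mathbb E\,h^2(Q_\theta,Q_{\theta'})\le 2\,\mathbb E\,h^2(Q_\theta,R). \tag{3}$$
Mutual information $I(\cdot\,;\cdot)$ is measured in nats.

## 3 `BestScale` Mechanism

Our learner will keep a public posterior over $\mathcal M$ and refine it through private releases. There are at most $d$ nats to learn. Privately estimating the whole model on one design can take $d/\varepsilon$ repetitions and yield only one bit, so repeated estimation suggests a cost quadratic in $d$. We need a release whose cost is proportional to the information it yields.

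Let $\mu$ be a prior on $\mathcal M$, and let $(Q_M)_{M\in\mathcal M}$ be distributions with densities $q_M$. Let $\bar Q=\sum_M\mu(M)Q_M$, with density $\bar q$. Define the *spread*
$$\kappa=\sum_M\mu(M)\,\Delta(Q_M,\bar Q),$$
and assume $\kappa>0$. Set $J(\kappa)=\lceil\log_2(4d/\kappa)\rceil$ and $r=\lceil7/\varepsilon\rceil\le 8/\varepsilon$. The score of $M$ on $n$ samples is
$$S_M(x_{1:n})=\frac12\sum_{i=1}^n u_M(x_i),\qquad u_M=\frac{q_M-\bar q}{q_M+\bar q}\in[-1,1].$$

Draw $\theta\sim\mu$, and then $X_1,X_2,\dots$ i.i.d. from $Q_\theta$. Define
$$\Psi(n)=\max_{\nu}\ \mathbb E\log\sum_M\nu(M)e^{S_M(X_{1:n})}, \tag{4}$$
where $\nu$ ranges over distributions on $\mathcal M$. By continuity there is a maximizer $\nu_n$. Let $Z_n\in\mathcal M$ be drawn according to
$$\Pr[Z_n=M\mid X_{1:n}]\ \propto\ \nu_n(M)\,e^{S_M(X_{1:n})}. \tag{5}$$

> **Algorithm 1: `BestScale`**
>
> **Require:** prior $\mu$, distributions $(Q_M)$, privacy level $\varepsilon$.
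> 1. Choose the *scale* $n\in\{2,4,\dots,2^{J(\kappa)}\}$ that maximizes $I(\theta;Z_n)/n$. This step uses no data.
> 2. Collect $n$ groups of $r$ samples, and keep one uniformly random sample from each group.
> 3. Output $Z$ drawn by rule (5) on the kept samples.

Rule (5) is the exponential mechanism (McSherry and Talwar, 2007). Its base measure solves a rate–distortion problem, a connection noted by Mir (2012). Bounded transforms of likelihood ratios similar to $u_M$ are used in robust estimation (Baraud and Birgé, 2020). Step 2 is amplification by subsampling (Kasiviswanathan et al., 2011). The new statement is the lower bound on information.

**Theorem 1.**

*(i) `BestScale` is $\varepsilon$-DP with respect to changing one of its $rn$ samples.*

*(ii) Its scale satisfies $n<8d/\kappa$. If $\theta\sim\mu$ and the samples are i.i.d. from $Q_\theta$, then*
$$I(\theta;Z)\ \ge\ \frac{n\kappa}{4J(\kappa)}.$$

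The proof rests on the doubling inequality $\Psi(2n)\le2\Psi(n)+I(\theta;Z_{2n})$. The ratio $\Psi(n)/n$ rises from at most $0$ to at least $\kappa/4$ over $J(\kappa)$ doublings. At one of these scales, the output must therefore be informative about $\theta$. See Appendix A.

## 4 Private Emulation of Adaptive Algorithms

### 4.1 General Definition

A *design* is a fixed sequence $\mathbf a=(a_1,\dots,a_T)\in\mathcal A^T$. Running it on $T$ new participants gives one sample from $Q^{\mathbf a}_M=\bigotimes_{t}M(a_t)$. Let $\kappa(\mu,\mathbf a)$ be the spread of this family under $\mu$, and let $\kappa^*(\mu)=\sup_{\mathbf a}\kappa(\mu,\mathbf a)$.

> **Algorithm 2: `DP-Emulate`**
>
> **Require:** prior $\mu_1$, length $T$, privacy level $\varepsilon$, accuracy $\gamma\in(0,1]$.
>
> Set $\kappa_0=\gamma/6400$ and $K=\lceil4dJ(\kappa_0)/\kappa_0\rceil$. Draw $U$ uniformly from $\{1,\dots,K\}$.
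>
> For phases $k=1,2,\dots$:
> 1. Choose, by a fixed rule, a design $\mathbf a_k$ whose spread $\kappa_k=\kappa(\mu_k,\mathbf a_k)$ is at least $\kappa^*(\mu_k)/2$.
> 2. If $\kappa_k\le\kappa_0$, halt and output $\hat M\sim\mu_k$.
> 3. Compute the scale $n_k$ of `BestScale` for $\mu_k$ and $(Q_M^{\mathbf a_k})$.
> 4. If $n_1+\dots+n_k\ge U$, halt and output $\hat M\sim\mu_k$.
> 5. Run $\mathbf a_k$ a total of $rn_k$ times on new participants, and obtain $Z_k$ from `BestScale`.
> 6. Let $\mu_{k+1}(M)$ be proportional to $\mu_k(M)$ times the probability that Step 5 returns $Z_k$ under $M$.

Once $\hat M$ is known, we run $\mathsf{Alg}$ on outcomes simulated from $\hat M$. This *synthetic run* uses no participants.

### 4.2 Generic Analysis

**(i) Privacy.** Each participant enters a single call to `BestScale`, and all actions are determined by earlier releases.

**Theorem 2 (Privacy).** *`DP-Emulate` is $\varepsilon$-DP for every prior $\mu_1$.*

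**(ii) Correctness.** The learner only runs fixed designs, whereas $\mathsf{Alg}$ is adaptive. The next result shows that this suffices. If no fixed design separates two typical draws from $\mu$, then no adaptive algorithm of the same length does.

**Theorem 3 (Fixed Designs Suffice).** *For every prior $\mu$ and every $T$-round algorithm $\mathsf{Alg}$,*
$$\mathbb E_{\theta,\theta'\sim\mu}\ h^2(P_\theta,P_{\theta'})\ \le\ 800\,\kappa^*(\mu),$$
*where $\theta$ and $\theta'$ are independent.*

The proof runs $\mathsf{Alg}$ against the mixture of those models that are still close to a majority of $\mu$. This is a noisy counterpart of the majority answers used in query learning (Hegedüs, 1995). See Appendix B.

**(iii) Sample Complexity.** The releases carry at most $d$ nats in total, so Theorem 1 forces the spread to be small at a random time. A minimax argument then removes the prior. This way of using information follows Russo and Van Roy (2016) and Bubeck et al. (2015).

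**Theorem 4 (Private Emulation).** *Let $\mathsf{Alg}$ be any $T$-round algorithm and let $\gamma\in(0,1]$. With $\mu_1$ drawn from a suitable data-independent distribution, `DP-Emulate` is $\varepsilon$-DP, has budget*
$$N=rTK=O\!\left(\frac{T\,d\,\log(2d/\gamma)}{\varepsilon\gamma}\right),$$
*and satisfies $\mathbb E_M\,h^2(P_{\hat M},P_M)\le\gamma$ for every $M\in\mathcal M$.*

Theorems 2 and 4 are proved in Appendix C. The budget does not depend on the number of actions or outcomes.

By convexity, the law of the synthetic run is within $\gamma$ of $P_M$ in squared Hellinger distance. Taking $\gamma=1/40$ and applying (2) gives the following.

**Corollary 1 (Price of Privacy).** *Suppose a problem can be solved with $T$ participants and failure probability at most $1/10$ under every model. Then an $\varepsilon$-DP learner solves it with $O(Td\log(2d)/\varepsilon)$ participants and failure probability at most $3/10$.*

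### 4.3 Variants of `DP-Emulate`

**Instance-dependent sample sizes.** Sequential algorithms stop early on easy instances. A doubling schedule preserves this property.

**Corollary 2 (Fixed Confidence).** *Suppose each model has a single correct output. Suppose some learner finds it with probability at least $19/20$, using at most $T_M\ge1$ participants in expectation under each $M$. For every $\beta\in(0,1/2]$, there is an $\varepsilon$-DP learner with error probability at most $\beta$ such that, for all $M\in\mathcal M$,*
$$\mathbb E_M[\tau]=O\!\left(T_M\cdot\frac{d\log(2d)}{\varepsilon}\cdot\log\frac{\log(3T_M)}{\beta}\right).$$

**Regret.** Let $g_M(a)\in[0,1]$ be the suboptimality of action $a$ under $M$. Up to the normalization of the Hellinger distance, the DEC of Foster et al. (2021) is
$$\mathrm{dec}_\lambda(\mathcal M)=\sup_{\bar M\in\mathrm{co}(\mathcal M)}\ \inf_{\pi}\ \max_{M\in\mathcal M}\ \mathbb E_{a\sim\pi}\big[g_M(a)-\lambda\,h^2(M(a),\bar M(a))\big].$$
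Here $\mathrm{co}(\mathcal M)$ is the set of mixtures of models, and $\pi$ ranges over distributions on $\mathcal A$. Without privacy, they obtain regret of order $N\,\mathrm{dec}_\lambda(\mathcal M)+\lambda d$.

**Theorem 5 (Private Regret).** *For all $\lambda>0$ and $N\ge2$, there is an $\varepsilon$-DP learner such that, for every $M\in\mathcal M$,*
$$\mathbb E_M\sum_{i=1}^Ng_M(A_i)\ \le\ N\,\mathrm{dec}_\lambda(\mathcal M)+\frac{100\,\lambda\,d\log_2N}{\varepsilon}.$$

For example, any class with $\mathrm{dec}_\lambda\le D/\lambda$ for all $\lambda$ has private regret $O(\sqrt{DNd\log N/\varepsilon})$. Corollary 2 and Theorem 5 are proved in Appendix D.

**Infinite classes.** Suppose the true model is within total variation $\zeta$ of a member of $\mathcal M$ at every action. Then the law of the view changes by at most $N\zeta$, and the law of the transcript of $\mathsf{Alg}$ by at most $T\zeta$. Theorem 4 therefore extends, with these additional errors, to any class that has a finite cover in this distance.

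## 5 On the Optimality of `DP-Emulate`

The following lower bounds are proved in Appendix E.

**Theorem 6 (Lower Bounds).**

*(i) For all $T\ge2$ and $d\ge7$, there is a yes/no problem with $\log|\mathcal M|\le d$ that can be solved with $T$ participants and failure probability at most $1/10$, and has the following property. Every $(\varepsilon,\delta)$-DP learner with budget $N$, failure probability at most $1/3$ and $\delta\le1/(Nd^3)$ satisfies*
$$N\ge\frac{Td}{500\,\varepsilon}.$$

*(ii) For all $T\ge1$, $\gamma\le1/6$ and $|\mathcal M|\ge4$, there are a class of that size and a $T$-round algorithm for which every $\varepsilon$-DP learner with the accuracy of Theorem 4 has budget at least $Td/(60\varepsilon\gamma)$.*

*(iii) For all $\lambda\ge2$ and $|\mathcal M|\ge4$, there is a class of that size with $\mathrm{dec}_\lambda(\mathcal M)=0$ on which every $\varepsilon$-DP learner has worst-case regret at least $\lambda d/(40\varepsilon)$ at all horizons $N\ge\lambda d/\varepsilon$.*

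Together, Corollary 1 and part (i) answer our question. In the worst case over problems, privacy multiplies the sample size by a factor between
$$\Omega\!\left(\frac{\log|\mathcal M|}{\varepsilon}\right)\qquad\text{and}\qquad O\!\left(\frac{\log|\mathcal M|\,\log\log|\mathcal M|}{\varepsilon}\right).$$
The problem in part (i) has a one-bit answer. If the actions could be hidden, a noisy vote would solve it with $O(T/\varepsilon)$ participants. The factor $\log|\mathcal M|$ is thus the cost of protecting the actions.

## 6 Discussion and Future Work

Every adaptive algorithm over a finite model class has a private counterpart whose overhead is nearly linear in $\log|\mathcal M|/\varepsilon$, and a linear overhead can be necessary. We do not know whether the remaining factor $\log\log|\mathcal M|$ is needed. It comes from the choice of one scale among $J(\kappa)$ in `BestScale`.

Our bounds are tight in the worst case over classes. Particular classes, such as multi-armed bandits, admit smaller costs, and a sharp characterization for each class remains open. So does an efficient implementation, since we use exact posteriors and a non-constructive choice of prior.

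# Appendix

## A Privacy and Information of `BestScale`: Proof of Theorem 1

### A.1 Privacy Guarantee

Fix an output $z$, and condition on the samples kept in all groups except the one that is changed. Let $f(x)$ be the probability of $z$ when the remaining kept sample equals $x$.

Changing $x$ moves every score $S_M$ by at most $1$. The numerator and the normalizer in (5) each change by a factor of at most $e$, so $\sup f\le e^2\inf f$.

The conditional probability of $z$ is the average of $f$ over the $r$ samples of the group. It is at least $\inf f$, and replacing one sample raises it by at most $(e^2-1)\inf f/r$. It therefore grows by a factor of at most $1+(e^2-1)/r\le e^\varepsilon$.

### A.2 Information Guarantee

Given $\theta$, the kept samples are i.i.d. from $Q_\theta$. Hence $(\theta,Z)$ has the law of $(\theta,Z_n)$. All mutual informations below are finite, because $\mathcal M$ is finite.

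**Step 1: Bounding $\Psi$ at both ends.** Let $\Delta_M=\Delta(Q_M,\bar Q)$. By (1) and the inequality $e^s\le1+s+s^2$ for $|s|\le1$,
$$\int\bar q\,e^{u_M/2}\le1-\tfrac12\Delta_M+\tfrac14\cdot2\Delta_M=1 .$$
Since $X_1\sim\bar Q$, Jensen's inequality gives $\Psi(1)\le0$.

Next, take $\nu$ uniform in (4) and keep only the term $M=\theta$. By (1), $\mathbb E\,S_\theta(X_{1:n})=n\kappa/2$. Therefore
$$\Psi(n)\ge n\kappa/2-d. \tag{6}$$

**Step 2: A variational formula.** We claim that every $\mathcal M$-valued variable $W$, jointly distributed with $X=X_{1:n}$, satisfies
$$\mathbb E\,S_W(X)-I(W;X)\le\Psi(n), \tag{7}$$
with equality for $W=Z_n$.

Let $\pi_x$ be the law of $W$ given $X=x$. For every $\nu$, the Gibbs variational principle states that
$$\sum_M\pi_x(M)S_M(x)-\mathrm{KL}(\pi_x\|\nu)\le\log\sum_M\nu(M)e^{S_M(x)},$$
with equality when $\pi_x(M)\propto\nu(M) e^{S_M(x)}$. Moreover,
$$\mathbb E\,\mathrm{KL}(\pi_X\|\nu)=I(W;X)+\mathrm{KL}(\mathrm{law}(W)\|\nu).$$
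Taking $\nu=\mathrm{law}(W)$ proves (7). Taking $W=Z_n$ and $\nu=\nu_n$ gives $\Psi(n)\le\mathbb E\,S_{Z_n}(X)-I(Z_n;X)$, which proves the equality.

**Step 3: The doubling inequality.** Split $X=X_{1:2n}$ into halves $X'$ and $X''$, and write $W=Z_{2n}$. The score is additive. We use equality in (7) at size $2n$, and then (7) on each half:
$$\begin{aligned}\Psi(2n)&=\mathbb E\,S_W(X')+\mathbb E\,S_W(X'')-I(W;X)\\&\le2\Psi(n)+I(W;X')+I(W;X'')-I(W;X).\end{aligned}$$
The variable $W$ depends on $\theta$ only through $X$, and the two halves are independent given $\theta$. Hence
$$I(W;X)=I(W;\theta)+I(W;X\mid\theta)\ge I(W;\theta)+I(W;X'\mid\theta)+I(W;X''\mid\theta).$$
Also $I(W;X')\le I(W;\theta)+I(W;X'\mid\theta)$, and the same holds for $X''$. Substituting these three bounds,
$$\Psi(2n)\le2\Psi(n)+I(\theta;Z_{2n}).$$

**Step 4: Summing over scales.** Divide the last inequality by $2n$ and sum over $n=1,2,4,\dots,2^{J-1}$, where $J=J(\kappa)$. By Step 1,
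$$\sum_{j=1}^{J}\frac{I(\theta;Z_{2^j})}{2^j}\ \ge\ \frac{\Psi(2^J)}{2^J}-\Psi(1)\ \ge\ \frac\kappa2-\frac d{2^J}\ \ge\ \frac\kappa4 .$$
The largest term is at least $\kappa/(4J)$. Finally, $n\le2^J<8d/\kappa$. ∎

## B Fixed Designs Suffice: Proof of Theorem 3

We need a truncated form of the subadditivity of the squared Hellinger distance (Jayram, 2009; Foster et al., 2021). We include a direct proof.

**Lemma 1.** *Let $P$ and $Q$ be the transcript laws of $\mathsf{Alg}$ in two environments. Suppose that, given the past and $A_t$, they draw $Y_t$ with densities $p_t$ and $q_t$ respectively. Let $H_t=\sum_{s\le t}h^2(p_s,q_s)$. Then*
$$h^2(P,Q)\le10\,\mathbb E_P\min(1,H_T).$$

*Proof.* Let $L_t=\prod_{s\le t}q_s(Y_s)/p_s(Y_s)$ and $G(L)=(1-L)/(1+L)\in[-1,1]$. Then $G(L_0)=0$. By (1), $\mathbb E_PG(L_T)=\Delta(P,Q)\ge h^2(P,Q)$.

Condition on the seed and on $Y_{1:t-1}$, and abbreviate $L=L_{t-1}$, $p=p_t$, $q=q_t$. If $L=0$, then $G(L_t)=G(L)$. Otherwise, on $\{p+q>0\}$ we have the identity
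$$\frac p{p+Lq}-\frac1{1+L}=\frac L{1+L}\cdot\frac{p-q}{p+Lq}.$$
We use it twice, the second time together with $\int(p-q)=0$:
$$\mathbb E_P[G(L_t)\mid\text{past}]-G(L)=\frac{2L}{1+L}\int\frac{p(p-q)}{p+Lq}=2\Big(\frac L{1+L}\Big)^2\int\frac{(p-q)^2}{p+Lq}.$$
Now $p+Lq\ge\min(1,L)(p+q)$ and $(L/(1+L))^2\le\min(1,L)$. So the expected increment is at most $4\Delta(p,q)\le8h^2(p,q)$.

Let $\sigma=\max\{t\le T:H_t\le1\}$, with $H_0=0$. The event $\{t\le\sigma\}=\{H_t\le 1\}$ is determined before $Y_t$ is drawn. Summing the increments gives
$$\mathbb E_PG(L_\sigma)\le8\,\mathbb E_PH_\sigma\le8\,\mathbb E_P\min(1,H_T).$$
Finally, $G(L_T)-G(L_\sigma)\le2\cdot\mathbf 1\{H_T>1\}\le2\min(1,H_T)$. ∎

We now prove the theorem. Write $\kappa^*=\kappa^*(\mu)$. We may assume $\kappa^*\le1/16$, since the claim is otherwise trivial.

**Step 1: Distances along a design.** For a design $\mathbf a$, let
$$\rho_t(M,M')=\Big(\sum_{s\le t}h^2(M(a_s),M'(a_s))\Big)^{1/2}.$$
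This is a pseudometric, and it is nondecreasing in $t$. The product formula for the Hellinger distance gives
$$h^2(Q^{\mathbf a}_M,Q^{\mathbf a}_{M'})=1-\prod_t\big(1-h^2(M(a_t),M'(a_t))\big)\ge1-e^{-\rho_T^2}\ge\tfrac12\min(1,\rho_T^2).$$
Apply (3) with $R$ equal to the mixture $\bar Q^{\mathbf a}$, and use $h^2\le\Delta$. For every design we obtain
$$\eta:=\mathbb E\min\big(1,\rho_T^2(\theta,\theta')\big)\le4\kappa^*.$$

**Step 2: A reference environment.** Define
$$C_t=\big\{M:\ \mu\{M':\rho_t(M,M')\le1\}>1/2\big\}.$$
The set $C_t$ depends only on $a_{1:t}$, and it shrinks as $t$ grows. Any two of its members are within $\rho_t$-distance $2$, because their unit balls intersect. By Markov's inequality, $\mu(\mathcal M\setminus C_T)\le2\eta\le1/2$. Hence $\mu(C_t)\ge1/2$ for every design and every $t$.

The reference environment draws $Y_t$ from
$$R_t=\frac1{\mu(C_t)}\sum_{M'\in C_t}\mu(M')\,M'(a_t),$$
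where $a_{1:t}$ are the actions played so far. Let $P_R$ be the transcript law of $\mathsf{Alg}$ in this environment.

**Step 3: Typical models are close to the reference.** Fix a design and $M\in C_T$. By convexity,
$$\sum_th^2(R_t,M(a_t))\le2\sum_{M'}\mu(M')\sum_{t:\,M'\in C_t}h^2(M'(a_t),M(a_t)).$$
If the inner sum is not empty, it equals $\rho_s^2(M,M')$, where $s$ is the last time at which $M'\in C_s$. Both models belong to $C_s$, so this is at most $\min(4,\rho_T^2)\le4\min(1,\rho_T^2)$.

Average over $M$, and bound the truncated sum by $1$ for models outside $C_T$. For every design,
$$\sum_M\mu(M)\min\Big(1,\sum_th^2(R_t,M(a_t))\Big)\le8\eta+2\eta\le40\kappa^*. \tag{8}$$

**Step 4: Conclusion.** Apply Lemma 1 with $P=P_R$ and $Q=P_M$, and average over $M\sim\mu$. The law of the actions under $P_R$ does not depend on $M$, and (8) holds for each action sequence. Hence $\mathbb E\,h^2(P_R,P_\theta)\le400\kappa^*$. Inequality (3) completes the proof. ∎

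## C Analysis of `DP-Emulate`: Proofs of Theorems 2 and 4

### C.1 Privacy

Fix $U$ and a possible sequence of releases $z_1,\dots,z_k$ after which the algorithm halts. These values determine the design, the participants and the mechanism of every phase. The posterior updates are well defined on all data, since an output of (5) that is possible for one input is possible for all inputs.

The probability of the sequence is a product with one factor per phase. A changed record affects at most one sample in one phase. By Theorem 1(i), it changes the product by a factor of at most $e^\varepsilon$. The view is a function of $U$, the releases and independent randomness, which proves Theorem 2. ∎

### C.2 Accuracy and Budget

**Lemma 2 (Minimax).** *Suppose that for each prior $\mu$ there is a learner whose risk vector $v^\mu\in\mathbb R^{\mathcal M}$ satisfies $\langle\mu,v^\mu\rangle\le b$. Then, for every $b'>b$, a finite mixture of these learners has risk less than $b'$ under every model.*

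*Proof.* Otherwise, the convex hull of the vectors $v^\mu$ is disjoint from the open convex set $\{v:v_M<b'\text{ for all }M\}$. A separating hyperplane has a nonnegative normal, which we scale to a prior $\mu$. Then $\langle\mu,v\rangle\ge b'$ on the whole hull, and this fails at $v^\mu$. ∎

Mixtures preserve both the privacy level and the budget.

**Step 1: Budget.** The phases that collect data have total scale less than $U\le K$. They therefore use at most $rTK$ participants.

**Step 2: Total information.** Draw the true model $\theta$ from $\mu_1$. Consider the first $K$ phases of Algorithm 2 with its Step 4 removed, so that the run does not depend on $U$. Call phase $k$ *active* if it is reached and $\kappa_k>\kappa_0$. Set $Z_k$ to a dummy value in all other phases.

Each phase uses new participants. So, given $Z_{1:k-1}$, the model has law $\mu_k$ and the samples of an active phase $k$ are i.i.d. from $Q_\theta^{\mathbf a_k}$. In active phases $J(\kappa_k)\le J(\kappa_0)$. Theorem 1(ii) and the chain rule give
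$$\mathbb E\sum_{k\text{ active}}n_k\kappa_k\le4J(\kappa_0)\sum_{k\le K}I(\theta;Z_k\mid Z_{1:k-1})\le4J(\kappa_0)\,d. \tag{9}$$

**Step 3: The spread at halting.** Let $k^*\le K$ be the phase in which the actual algorithm halts. Condition on the run considered above. An active phase $k$ equals $k^*$ for at most $n_k$ values of $U$. If $k^*$ is not active, then $\kappa_{k^*}\le\kappa_0$. By (9),
$$\mathbb E\,\kappa_{k^*}\le\kappa_0+\frac{4J(\kappa_0)d}K\le2\kappa_0 .$$

**Step 4: Conclusion.** The event $\{k^*=k\}$ is determined by $U$ and $Z_{1:k-1}$. Given these variables, on this event, $\theta$ and $\hat M$ are independent draws from $\mu_k$. Since $\kappa^*(\mu_k)\le2\kappa_k$, Theorem 3 gives
$$\mathbb E\,h^2(P_{\hat M},P_\theta)\le1600\,\mathbb E\,\kappa_{k^*}\le3200\,\kappa_0=\gamma/2 .$$
This holds for every prior $\mu_1$, so Lemma 2 proves Theorem 4. ∎

## D The Variants: Proofs of Corollary 2 and Theorem 5

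### D.1 Fixed Confidence

In stage $\ell=1,2,\dots$, truncate the given learner at $2^\ell$ participants, padding it if it stops earlier. Apply Theorem 4 to it with $\gamma=1/40$, independently $m_\ell=\lceil13\log(4\ell^2/\beta)\rceil$ times. Make one synthetic run from each application. Stop if some answer is returned by more than half of these runs, and output that answer.

We pad every application to its full budget, so the applications use fixed disjoint blocks of participants. The overall view is a function of their views and of independent randomness. It is therefore $\varepsilon$-DP.

By (2), each synthetic run returns a wrong answer with probability at most $3/10$. By Hoeffding's inequality, stage $\ell$ outputs a wrong answer with probability at most $e^{-0.08m_\ell}\le\beta/(4\ell^2)$. These probabilities sum to less than $\beta$.

Let $\ell_0=\lceil\log_2(20T_M)\rceil$. For $\ell\ge\ell_0$, Markov's inequality shows that the truncated learner fails to return the correct answer with probability at most $1/10$. A synthetic run then fails with probability at most $3/10$. By the same Hoeffding bound, the stage stops with probability at least $3/4$. Therefore
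$$\mathbb E_M[\tau]=O\Big(\frac{d\log(2d)}\varepsilon\sum_{\ell\ge1}2^\ell m_\ell\,4^{-(\ell-\ell_0)_+}\Big)=O\Big(\frac{d\log(2d)}\varepsilon\,2^{\ell_0}m_{\ell_0}\Big),$$
which is the stated bound. ∎

### D.2 Regret

Fix a prior $\mu_1$ and draw $\theta\sim\mu_1$. We use designs of length one.

**Step 1: Choosing the action.** In phase $k$, let $\bar M=\sum_M\mu_k(M)M$. Take $\pi$ within $\lambda/N$ of the infimum in the definition of the DEC. Average over $M\sim\mu_k$ and $a\sim\pi$, and use $h^2\le\Delta$. This shows that some action $a_k$, with spread $\kappa_k=\kappa(\mu_k,a_k)$, satisfies
$$\sum_M\mu_k(M)g_M(a_k)\le\mathrm{dec}_\lambda(\mathcal M)+\lambda/N+\lambda\kappa_k. \tag{10}$$

**Step 2: Running the phase.** Let $N_k$ be the number of remaining participants. If $N_k\kappa_k\le8rd$, give $a_k$ to all of them and finish.

Otherwise, run `BestScale` on $a_k$ and update the posterior as in Algorithm 2. This uses $rn_k<8rd/\kappa_k<N_k$ participants. In this case we also have $J(\kappa_k)\le\log_2(8d/\kappa_k)\le\log_2N$. The learner is $\varepsilon$-DP by the argument of Appendix C.1.

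**Step 3: Summing.** The length and the action of each phase are determined by earlier releases. The conditional expected regret of the phase is therefore its length times the left side of (10).

As in (9), the phases that call `BestScale` satisfy $\mathbb E\sum_kn_k\kappa_k\le4d\log_2N$. The final phase has length times spread at most $8rd$. The Bayesian regret is thus at most
$$N\,\mathrm{dec}_\lambda(\mathcal M)+\lambda+\lambda rd\,(8+4\log_2N)\ \le\ N\,\mathrm{dec}_\lambda(\mathcal M)+\frac{97\lambda d\log_2N}\varepsilon .$$
Lemma 2 completes the proof. ∎

## E Lower Bounds: Proof of Theorem 6

The next lemma charges each participant a multiple of $\varepsilon$ times a total variation distance. Coupling bounds of this kind were proved by Karwa and Vadhan (2018) for fixed samples, by Azize et al. (2023) for bandits, and by Michel et al. (2025) for sequential tests. We need a version that depends on the realized actions and allows $\delta>0$.

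**Lemma 3.** *Consider an $(\varepsilon,\delta)$-DP learner with budget $N$ and countably many outputs, and two models $M,M'$. Let $w(V)=\sum_{i\le\tau}\mathrm{TV}(M(A_i),M'(A_i))$. For every function $f$ of the view with values in $[0,1]$,*
$$\mathbb E_{M'}\big[f(V)e^{-5\varepsilon w(V)}\big]\le\mathbb E_M[f(V)]+3N\delta .$$

*Proof.* Let $F_i$ be the law of the view when the first $i$ records follow $M'$ and the others follow $M$.

Fix $i$ and a view $v$. Let $\phi_v(x)$ be the probability of $v$ when record $i$ equals $x$ and the other records are drawn as in $F_i$. If $v$ gives action $a$ to participant $i$, then $\phi_v(x)$ depends only on $x(a)$, and we set $t_i(v)=\mathrm{TV}(M(a),M'(a))$. If $v$ stops earlier, then $\phi_v$ is constant, and we set $t_i(v)=0$.

Let $b_v(x',x)=(\phi_v(x')-e^\varepsilon\phi_v(x))_+$. Privacy implies $\sum_vb_v(x',x)\le\delta$ for all $x,x'$.

Draw records $X$ under $M$ and $X'$ under $M'$, maximally coupled at each action. Let $X''$ be an independent copy of $X$. Outside an event of probability $t_i(v)$, which is independent of $X''$, we have $\phi_v(X')=\phi_v(X)$. In all cases,
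$$\begin{aligned}\phi_v(X')-\phi_v(X)&\le(e^\varepsilon-1)\phi_v(X)+b_v(X',X)\\&\le e^\varepsilon(e^\varepsilon-1)\phi_v(X'')+(e^\varepsilon-1)b_v(X,X'')+b_v(X',X).\end{aligned}$$
Take expectations and use $e^\varepsilon(e^\varepsilon-1)\le5\varepsilon$. This gives
$$F_i(v)\le e^{5\varepsilon t_i(v)}F_{i-1}(v)+c_i(v),$$
where $c_i\ge0$ and $\sum_vc_i(v)\le e^\varepsilon\delta\le3\delta$. By induction, $e^{-5\varepsilon w(v)}F_N(v)\le F_0(v)+\sum_ic_i(v)$. Multiply by $f(v)$ and sum over $v$. ∎

### E.1 A Hard Yes/No Problem

**Step 1: Construction.** Let $m\ge2$ be the largest integer with $\log2+4m\log m\le d$, and let $q=m^4$. By maximality,
$$d<\log 2+4(m+1)\log(m+1)\le11\,m\log m.$$
Set $p=\min(1,3/\lfloor T/2\rfloor)$, so that $1/p\ge T/9$.

A model is a pair $(\theta,z)\in[q]^m\times\{0,1\}$, and the correct answer is $z$. Thus $\log|\mathcal M|\le d$. There are two kinds of action.

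- The action *ask* returns $(j,\theta_j)$ with probability $p$, where $j$ is uniform in $[m]$. Otherwise it returns $\bot$.
- The action $(j,y)\in[m]\times[q]$ returns $1$ with probability $p\,z\,\mathbf 1\{\theta_j=y\}$. Otherwise it returns $0$.

A non-private learner plays *ask* $\lfloor T/2\rfloor$ times. If it has seen a pair, it plays that pair $\lfloor T/2\rfloor$ times. It answers $1$ exactly when it has observed a $1$. Its failure probability is at most $2e^{-3}<1/10$.

Now consider a private learner as in the statement, and let $\Lambda=5\varepsilon pN$. Suppose for a contradiction that $\Lambda\le m\log m$. Draw $\theta$ uniformly, and write $\mathbb P_z,\mathbb E_z$ for the resulting law given $z$.

**Step 2: The learner rarely plays a correct pair.** Let $B$ be the number of times it plays a pair $(j,y)$ with $y=\theta_j$. Let $f_{j,y}$ be the number of times it plays $(j,y)$, divided by $N$.

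Two models with $z=0$ that differ only in $\theta_j$ are within total variation $p/m$ at every action. Apply Lemma 3, and average over the other value of $\theta_j$ and over the remaining coordinates:
$$\mathbb E_0[f_{j,y}\mid\theta_j=y]\le e^{\Lambda/m}\big(\mathbb E_0f_{j,y}+3N\delta\big).$$
Since $\sum_{j,y}f_{j,y}\le1$ and $e^{\Lambda/m}\le m$,
$$\frac{\mathbb E_0B}N=\frac1q\sum_{j,y}\mathbb E_0[f_{j,y}\mid\theta_j=y]\le m\,(m^{-4}+3mN\delta). \tag{11}$$

**Step 3: The learner cannot detect $z$.** For the models $M'=(\theta,0)$ and $M=(\theta,1)$ we have $w=pB$. Apply Lemma 3 to the event that the output is $0$, use $e^{-s}\ge1-s$, and average over $\theta$. With (11),
$$\mathbb P_1(\text{output }0)\ \ge\ \frac23-5\varepsilon p\,\mathbb E_0B-3N\delta\ \ge\ \frac23-\frac{\log m}{m^2}-4m^3\log m\cdot N\delta .$$
We have $\log m/m^2<0.18$. Also $d\ge4m\log m$ implies $d^3\ge30\,m^3\log m$, so the last term is at most $4/30$. The right side exceeds $1/3$, which contradicts the bound on the failure probability.

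Hence $\Lambda>m\log m$, and
$$N>\frac{m\log m}{5\varepsilon p}\ge\frac{Td}{500\,\varepsilon}.$$
This proves part (i).

### E.2 Accuracy and Regret

Both remaining parts use a standard packing. Let $\mathcal M=\{M_y:y\in[q]\}$ with $q\ge4$, so that $d=\log q$. Under $M_y$, every action returns $y$ with probability $p$, and $\bot$ otherwise.

Consider an $\varepsilon$-DP learner with budget $n$ and output $\hat y\in[q]$. Applying Lemma 3 to each pair $M'=M_y$, $M=M_1$ and summing gives
$$\sum_y\mathbb P_{M_y}(\hat y=y)\le e^{5\varepsilon pn}. \tag{12}$$

**Part (ii).** Let $p=6\gamma/T$, and let $\mathsf{Alg}$ play one action $T$ times. For $y\ne y'$,
$$h^2(P_{M_y},P_{M_{y'}})=1-(1-p)^T\ge3\gamma.$$
The accuracy of Theorem 4 thus forces $\mathbb P_{M_y}(\hat M=M_y)\ge2/3$ for all $y$. By (12), $30\varepsilon\gamma N/T\ge\log(2q/3)\ge d/2$, as claimed.

**Part (iii).** Let $\mathcal A=[q]$, $g_{M_y}(a)=\mathbf 1\{a\ne y\}$ and $p=2/\lambda$. For a mixture $\bar M$ with weights $\mu$, choose $\pi=\mu$. Under $M_y$, the expected suboptimality is $1-\mu(y)$, while
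$$\lambda\,h^2(M_y(a),\bar M(a))=2\big(1-\sqrt{\mu(y)}\big)\ge1-\mu(y).$$
So $\mathrm{dec}_\lambda(\mathcal M)\le0$, and taking $\bar M\in\mathcal M$ shows equality.

Apply (12) to the learner that stops after $i-1$ participants and outputs $A_i$. For uniform $y$, it shows that $A_i\ne y$ with probability at least $1/2$ whenever $i-1\le\lambda\log(q/2)/(10\varepsilon)$. All these rounds lie within the horizon. The regret, averaged over $y$, is therefore at least
$$\frac{\lambda\log(q/2)}{20\,\varepsilon}\ \ge\ \frac{\lambda d}{40\,\varepsilon}. \qquad ∎$$
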